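# Factoring Invertible Two-Channel Networks from the Volterra Convolution Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear one-dimensional two-channel filter bank with finite filters and perfect reconstruction factors into lifting steps. We settle the corresponding question for polynomial nonlinear filter banks, or equivalently polynomial convolutional networks with two input and two output channels, on signals of any dimension. We write the network as a Volterra convolution and determine its highest-order kernels. In characteristic zero, every such invertible network is, in exactly one reduced way, a cascade of *oblique coupling layers* followed by an affine map. For one-dimensional signals this gives a factorization into ordinary lifting steps. For images, lifting steps do not suffice even when all invertible linear filter banks are allowed. We characterize the networks for which they do, and show that one spare channel removes the obstruction.

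## 1. Introduction

Invertible transforms are used in signal coding, generative modeling and memory-efficient training. A standard way to build them is to split the signal into two channels and repeatedly add to one channel a function of the other,
$$
(x,y)\mapsto (x+P(y),\,y)\qquad\text{or}\qquad (x,y)\mapsto(x,\,y+P(x)). \tag{1}
$$
These maps are called lifting steps in wavelet theory and additive coupling layers in deep learning (Dinh et al., 2015; Gomez et al., 2017). It is natural to ask which invertible transforms this construction misses.

Two special cases are classical. For linear filters in one dimension it misses nothing (Daubechies and Sweldens, 1998), although in two dimensions it misses some linear filter banks (P. M. Cohn, 1966). For polynomial maps without memory it misses nothing, by the theorem of Jung (1942) and van der Kulk (1953).

Less is known when memory and nonlinearity are both present. Florêncio and Schafer (1996) pointed out the lack of general perfect reconstruction conditions for nonlinear filter banks, and gave a construction that does not cover all of them. Claypoole et al. (2003) built nonlinear wavelet transforms by lifting. The closest algebraic work we know is that of Duisengalieva et al. (2020), with derivatives in place of shifts. They describe the subgroup generated by the elementary steps and, for two or more derivations, exhibit a linear automorphism outside it. To our knowledge, no generating set was known for the invertible two-channel Volterra convolutions, even in one dimension.

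We state the problem in the language of Li et al. (2021), who replace a convolutional network by its Volterra kernels, so that stacking layers becomes outer convolution and the architecture disappears. For polynomial activations this replacement is exact. We show that invertibility forces the highest-order kernel to be an outer convolution, whose inner factor tells us which layer to remove. Ordering the grid with rationally independent weights, which resembles their flatten-operator, lets one argument cover every dimension.

Our contributions are the following.

- We give a unique factorization of every invertible two-channel Volterra convolution on $\mathbb Z^d$ (Theorem 4). The inverse always has the same order as the network.
- We extend the lifting factorization of Daubechies and Sweldens to all polynomial nonlinearities (Corollary 12).
- For $d\ge2$ we decide which networks are built from lifting steps and affine maps, and prove that with one spare channel all of them are (Corollaries 13 and 14).

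Section 2 defines the new layers and collects basic properties. Section 3 proves the factorization, and Section 4 applies it to lifting. Technical proofs are in the appendices.

**Notations:** $\Bbbk$ is a field of characteristic zero and $d\ge1$. Samples of signals are indeterminates $x_t,y_t$ with $t\in\mathbb Z^d$, and $x,y$ stand for $x_0,y_0$. Braces denote the polynomial ring in all samples, as in $\Bbbk\{x,y\}$. Shifts act by $S^tx_s=x_{s+t}$, and $w_t=S^tw$ for any polynomial $w$. The ring of filters is $R=\Bbbk[S_1^{\pm1},\dots,S_d^{\pm1}]$. It has unique factorization, and its units are the $cS^t$ with $c\neq0$.

## 2. Extension of Lifting Steps

### 2.1 Two-Channel Volterra Convolution

A polynomial $P\in\Bbbk\{x\}$ defines the operator whose output at site $t$ is $P_t$. Its part of degree $n$ is the order-$n$ convolution
$$
H_n*x^n=\sum H_n(t_1,\dots,t_n)\,x_{-t_1}\cdots x_{-t_n},
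$$
so we use "order" and "degree" interchangeably. For $h\in\Bbbk\{x\}$, we write $h(P)$ for the result of substituting $P_t$ for each $x_t$. On kernels this is the outer convolution of Li et al.,
$$
G*(H*x^n)^m=(G\circledast H^m)*x^{nm}.
$$

**Definition 1.** A *two-channel Volterra convolution* is a pair $\Phi=(f,g)$ of elements of $\Bbbk\{x,y\}$. Its *order* is $\max(\deg f,\deg g)$. It is *invertible* if it has a two-sided inverse of the same kind. An *affine map* is a matrix in $GL_2(R)$ followed by the addition of constants.

This covers stride-one networks with polynomial activations and any hidden widths. After polyphase splitting, it also covers critically sampled two-band filter banks. Over $\mathbb C$, being one-to-one on signals already implies invertibility (Appendix D).

### 2.2 Oblique Coupling Layer

**Definition 2.** A *direction* is a linear form $u=Ax+By$ with $A,B\in R$ coprime, taken up to a unit. For a one-channel polynomial $P$, the *oblique coupling layer* with direction $u$ is
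$$
C_{u,P}(x,y)=\bigl(x+B\,P(u),\ y-A\,P(u)\bigr).
$$
The layer is *pure* if $P\ne0$ and $P$ has no terms of order zero or one. The direction is *unimodular* if $AR+BR=R$.

The layer does not change $u$. Hence $C_{u,P}\circ C_{u,P'}=C_{u,P+P'}$, and the layer is invertible. The directions $x$ and $y$ give the lifting steps (1).

### 2.3 Flattening

Choose real numbers $\theta_1,\dots,\theta_d$ that are linearly independent over $\mathbb Q$, and flatten the grid by $\theta(t)=\sum\theta_it_i$. Sites are compared through $\theta$.

Let $\Gamma=\mathbb Z[S_1^{\pm1},\dots,S_d^{\pm1}]$, and let $\Gamma_+$ be the set of elements with nonnegative coefficients. For $a=\sum a_tS^t$ put
$$
x^a=\prod_t x_t^{a_t},\qquad |a|=\sum_t a_t,\qquad \mu(a)=\sum_t a_t\theta(t).
$$
We call $\mu(a)$ the *moment*. The map
$$
a\mapsto\sum_t a_te^{\varepsilon\theta(t)}=|a|+\mu(a)\varepsilon+\cdots
$$
embeds the ring $\Gamma$ in $\mathbb R[[\varepsilon]]$. We order $\Gamma$ by the sign of the first nonzero coefficient. This makes $\Gamma$ an ordered ring in which every $S^t$ is positive.

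Given $\alpha,\beta\in\Gamma$, assign to $x^ay^b$ the weight $a\alpha+b\beta$. The sum of the terms of largest weight in a polynomial is a *$\Gamma$-leading form*. Taking this form commutes with shifts.

### 2.4 Gauges and Combination Properties

If $(f,g)$ is invertible, we can change $g$ freely while keeping $f$ fixed. The next definition records the part of this fact that passes to leading terms. A derivation is *locally nilpotent* if each element is killed by some power of it.

**Definition 3.** Let $w\in\Bbbk\{x,y\}$, and let $\tau$ be an auxiliary signal.

- A *gauge* of $w$ is a nonzero locally nilpotent $\Bbbk\{\tau\}$-derivation $X$ of $\Bbbk\{x,y,\tau\}$ that commutes with shifts, kills $w$, and has $Xx,Xy$ homogeneous linear in $\tau$.
- A *local gauge* of $w$ is a nonzero locally nilpotent derivation $D$ of $\Bbbk\{x,y\}$ that kills every $w_t$ and all but finitely many variables. The remaining variables are said to be *moved*.

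The following properties are proved in Appendix A.

1. The forms of a fixed positive degree are a free $R$-module, with one basis monomial from each shift orbit. For any shift-stable algebra $\mathcal B$, the $\tau$-linear part of $\mathcal B\{\tau\}$ is also free.
2. If $P\in\Bbbk\{x,y\}$ involves $y$, its shifts are algebraically independent over $\Bbbk\{x\}$, and symmetrically in $x$ and $y$. Hence, for nonconstant $h$ and $P$, the highest-order term of $h(P)$ is $\bar h(\bar P)\neq0$, where bars denote highest-order terms.
3. If $\xi\ne0$ is linear in $\tau$ and finitely many $c_t\in\Bbbk\{x,y\}$ are not all zero, then $\sum c_t\xi_t\neq0$.
4. The first component of an invertible Volterra convolution has a gauge. Having a gauge is preserved by invertible substitutions, by field extensions, and by passing to the highest-order term.
5. A polynomial with a gauge has a local gauge. A local gauge of $w\neq0$ is a local gauge of each factor of $w$. If $w$ has a local gauge, so does each of its $\Gamma$-leading forms.

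## 3. Transformation from Invertible Volterra Convolutions to Coupling Layers

**Theorem 4.** *Every invertible two-channel Volterra convolution on $\mathbb Z^d$ has a unique expression*
$$
\Phi=\mathcal A\circ C_{u_l,P_l}\circ\cdots\circ C_{u_1,P_1},\qquad l\ge0, \tag{2}
$$
*where $\mathcal A$ is affine, all layers are pure, and consecutive directions are distinct. Both $\Phi$ and $\Phi^{-1}$ have order $\prod_i\deg P_i$.*

Uniqueness refers to $\mathcal A$ and the layers as maps.

The proof has two parts. We first classify weighted homogeneous polynomials that have a gauge, and then use the classification to lower the order of the whole network. Combining locally nilpotent derivations with Newton polygons goes back to Rentschler (1968), whose argument treats the memoryless case.

### 3.1 Conversion of Leading Terms

#### 3.1.1 Extreme Monomials

**Lemma 5.** *Suppose $w$ has a local gauge and involves both channels. Then $w$ contains monomials $x^n$ and $y^m$, with $n,m\ne0$, such that every monomial $x^ay^b$ of $w$ satisfies*
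$$
am+bn\le nm. \tag{3}
$$

*Proof.* Take the convex hull of the origin and the exponents $(a,b)$ of $w$, in the plane over the ordered field $\operatorname{Frac}\Gamma$. Suppose a vertex $(a,b)$ has $a\neq0$ and $b\ne0$. Then a multiple of $x^ay^b$ is a $\Gamma$-leading form of $w$, so it has a local gauge. By Property 5 this gauge kills all shifts of all factors of $x^ay^b$. It therefore kills every variable, which is impossible.

Thus all vertices lie on the axes, and the hull is a triangle with vertices $(0,0)$, $(n,0)$ and $(0,m)$. ∎

The terms for which (3) is an equality make up the *edge form* of $w$. The next lemma is the main obstruction. For example, it shows that $x_0x_1-y_0y_2$ has no local gauge.

**Lemma 6.** *Let $\Bbbk$ be algebraically closed. Suppose $w$ is irreducible, has a local gauge, contains $x^n$ and $y^m$ with $n,m\neq0$, and satisfies $am+bn=nm$ on all its monomials. Then $|n|=1$ or $|m|=1$.*

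*Proof.* See Appendix C. ∎

**Lemma 7.** *In Lemma 5, suppose $|n|\le|m|$. Then $m=nq$ with $q\in\Gamma_+$, and the edge form is*
$$
c'\prod_t\bigl(x_t-c\,y^{qS^t}\bigr)^{n_t},\qquad c,c'\ne0. \tag{4}
$$

*Proof.* Work over the algebraic closure. The edge form is the $\Gamma$-leading form for the weights $(m,n)$, so it has a local gauge $D$.

Each irreducible factor is homogeneous for these weights. Setting $y=0$ or $x=0$ shows that the factor contains monomials $x^{n'}$ and $y^{m'}$ with $n'm=m'n\ne0$. Hence $|n'|\le|m'|$, and Lemma 6 gives $n'=S^t$ for some $t$. Therefore $q=m/n=S^{-t}m'$ lies in $\Gamma_+$.

Every monomial of the factor satisfies $aq+b=S^tq$. Applying $|\cdot|$ shows that $a=0$, or that $|a|=1$ and $b=0$. So the factor is proportional to $x_t-cy^{qS^t}$.

The derivation $D$ kills all shifts of all factors. If two factors had different constants $c$, it would kill every $x_t$ and every $y^{qS^t}$, hence every variable. So $c$ is the same for all factors. Setting $y=0$ determines their multiplicities. ∎

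#### 3.1.2 Inner Factor of the Leading Kernel

Lemma 7 describes only the extreme entries of the kernels. To reach the others we use a version of the Tschirnhausen transformation (compare Abhyankar and Moh, 1973) in which the inner filter may, temporarily, have infinite support.

**Lemma 8.** *Give each $x_t$ a real weight $k\ge1$ and each $y_t$ weight one. Suppose $w$ is homogeneous for these weights, has a gauge, and involves both channels. Then $k$ is an integer and*
$$
w=h(Lx+Q),
$$
*where $0\ne L\in R$, $Q\in\Bbbk\{y\}$ is a form of degree $k$, and no nonunit of $R$ divides both $L$ and $Q$.*

*Proof.* Take $n,m$ from Lemma 5 and put $H(x)=w(x,0)$. This is a form of degree $|n|$ whose largest exponent is $n$. Homogeneity gives $|m|=k|n|$, so $k=|q|$ is an integer by Lemma 7.

*A candidate inner filter.* Choose $s$ with $n_s>0$ and put $n^-=n-S^s$. For a form $Y\in\Bbbk\{y\}$ of degree $k$, the coefficient of $x^{n^-}$ in $w(x-Y,y)$ is
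$$
Q_0-L_0Y .
$$
Here $Q_0$ is the coefficient of $x^{n^-}$ in $w$. The coefficient of $S^t$ in the filter $L_0$ is that of $x^{n^-}$ in $\partial H/\partial x_t$. It is nonzero for $t=s$, so $L_0\neq0$.

Consider formal sums of monomials $y^b$ of bounded degree that have only finitely many terms with moment above any given real number. They form a ring on which shifts act. After factoring out its largest tap, a geometric series inverts $L_0$ on the sums of degree $k$. Put $V=L_0^{-1}Q_0$, and let $V^{(\nu)}$ be the finite part of $V$ with moment greater than $-\nu$.

*The candidate removes all dependence on $y$.* The polynomial $w^{(\nu)}=w(x-V^{(\nu)},y)$ has a gauge, is weighted homogeneous, and satisfies $w^{(\nu)}(x,0)=H$. Its coefficient of $x^{n^-}$ is $L_0(V-V^{(\nu)})$, all of whose moments are at most $-\nu+O(1)$.

If $w^{(\nu)}$ involves $y$, apply Lemma 7 to it and call the resulting exponent $q_\nu$. Then $|q_\nu|=k$, and by (4) the monomial $x^{n^-}y^{q_\nu S^s}$ occurs in $w^{(\nu)}$. Hence $\mu(q_\nu)\le-\nu+O(1)$.

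By (3), every monomial $x^ay^b$ of $w^{(\nu)}$ satisfies $aq_\nu+b\le nq_\nu$. Both sides have the same value of $|\cdot|$, so we may compare moments:
$$
\mu(b)\le k\bigl(\mu(n)-\mu(a)\bigr)+\bigl(|n|-|a|\bigr)\mu(q_\nu).
$$
The exponent $a$ ranges over a finite set independent of $\nu$, and $|a|<|n|$ when $b\ne0$. So the moments of all terms involving $y$ tend uniformly to $-\infty$. Passing to the limit gives $w(x-V,y)=H(x)$, that is,
$$
w=H(x+V). \tag{5}
$$

*Return to finite filters.* By Property 1, $L_0$ and the coordinates of $Q_0$ have a greatest common divisor in $R$. Dividing by it gives $L$ and $Q$ with no common nonunit factor and $LV=Q$. For $L'\in R$, the series $L'V$ is then a polynomial exactly when $L$ divides $L'$.

Each partial derivative of $H$ of order $|n|-1$ is a linear form $L'x$. By (5), the same derivative of $w$ is $L'x+L'V$, so $L$ divides $L'$. In characteristic zero, a form of degree $|n|$ is a polynomial in its derivatives of order $|n|-1$. Hence $H=h(Lx)$ for some $h$, and (5) becomes $w=h(Lx+Q)$. ∎

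For $k=1$ the inner factor $Lx+Q$ is a direction. For larger $k$ it is more constrained.

**Lemma 9.** *If $k\ge2$ in Lemma 8, then $L$ is a unit. We may therefore write $w=h(x+Q)$.*

*Proof.* Put $p=Lx+Q$, and let $X$ be a gauge of $w$. Then
$$
0=Xw=\sum_t(\partial h/\partial x_t)(p)\,(Xp)_t ,
$$
so $Xp=0$ by Properties 2 and 3. Also $Xy\ne0$, since otherwise $L\,Xx=0$ and $X=0$.

Suppose $L$ is not a unit. Write $Q=\sum_jQ_j\,y^{b_j}$ with $Q_j\in R$, using the basis in Property 1. After passing to the algebraic closure, the Nullstellensatz gives $\alpha\in(\Bbbk^\times)^d$ with $L(\alpha)=0$ and some $Q_j(\alpha)\ne0$. For each variable $z$, form the finite sum
$$
E_z=\sum_t\alpha^{-t}\,\frac{\partial p_t}{\partial z}.
$$
Then $E_{x_s}=\alpha^{-s}L(\alpha)=0$, and each $E_{y_s}$ is a form in $y$ of degree $k-1\ge1$. Moreover,
$$
E_{y_0}=\sum_{j,t}Q_j(\alpha)\,\alpha^{-t}\,\frac{\partial y^{b_jS^t}}{\partial y_0}\ne0,
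$$
because the monomials $y^{b_jS^t}$ are distinct.

The automorphism $\varphi=\exp X$ fixes every $p_t$. Put $\eta=\varphi(y)$. Differentiate $\varphi(p_t)=p_t$ with respect to $y_0$, multiply by $\alpha^{-t}$, and sum over $t$. The chain rule gives the finite identity
$$
E_{y_0}=\sum_s\varphi(E_{y_s})\,\frac{\partial\eta_s}{\partial y_0}. \tag{6}
$$
Let $K=\operatorname{Frac}\Bbbk\{x,y\}$. The left side of (6) is a nonzero element of $K$. The right side lies in the ideal of $K\{\tau\}$ generated by finitely many $\eta_t$.

However, $\eta=y+Xy+\cdots$ is nonconstant in $\tau$ and has a nonzero constant term. So it has an irreducible factor $\pi\in K\{\tau\}$ that is not a multiple of a variable. By Lemma 15 in Appendix B, any finitely many shifts $\pi_t$ have a common zero over an extension of $K$. This contradicts (6). ∎

### 3.2 Conversion of the Whole Network

#### 3.2.1 Removing One Layer

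For $d\ge2$, a direction need not be part of any linear coordinate system. We show that a complementary coordinate nevertheless exists at the level of leading terms.

**Lemma 10.** *Suppose $f$ has a gauge and has order $N\ge1$. There is a direction $u$ such that either $f\in\Bbbk\{u\}$, or $\deg(f\circ C)<N$ for some coupling layer $C$ with direction $u$.*

*Proof.* By Property 4 and Lemma 8 with $k=1$, the highest-order term of $f$ is $h(u)$ for a direction $u=Ax+By$. This is trivial if that term involves only one channel. Assume $f\notin\Bbbk\{u\}$.

*A filtration adapted to $u$.* Let $M=Rx+Ry$, so that $\Bbbk\{x,y\}=\operatorname{Sym}_\Bbbk M$. Choose a $\Bbbk$-linear complement of $Ru$ in $M$. Say that a term has bidegree $(i,j)$ if it has degree $i$ in the complement and degree $j$ in $Ru$. The bidegree $(0,N)$ occurs in $f$, and all others satisfy $i+j<N$. Hence
$$
k=\min\{(N-j)/i:\ (i,j)\text{ occurs in }f,\ i>0\}>1 .
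$$
Filter the ring by the weight $ki+j$. The elements of weight at most $c$ are spanned by products of $i$ elements of $M$ and $j$ elements of $Ru$ with $ki+j\le c$. So the filtration is independent of the complement and is stable under shifts. Its associated graded ring is
$$
\mathcal B=\operatorname{Sym}_\Bbbk(M/Ru\oplus Ru).
$$

Since $A$ and $B$ are coprime, sending the classes $[x],[y]$ to $Bv,-Av$ embeds $M/Ru$ in a free module $Rv$. Thus $\mathcal B\subseteq\Bbbk\{v,u\}$, where $v$ has weight $k$ and $u$ has weight one. The leading form $w\in\mathcal B$ of $f$ has weight $N$ and involves both $v$ and $u$.

*The form $w$ has a gauge on $\Bbbk\{v,u\}$.* Let $X$ be a gauge of $f$. Give $\tau$ weight zero and put
$$
\delta=\max\{\operatorname{wt}(Xu)-1,\ \operatorname{wt}(Xx)-k,\ \operatorname{wt}(Xy)-k\}.
$$
Then $X$ raises weights by at most $\delta$, so it induces a derivation $\bar X$ of $\mathcal B\{\tau\}$ of weight $\delta$. This derivation is locally nilpotent, commutes with shifts, and kills $w$. By the choice of $\delta$, it is nonzero on at least one of $u,[x],[y]$.

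From $A[x]+B[y]=0$ we get $A\bar X[x]+B\bar X[y]=0$. This is a relation in a free $R$-module by Property 1. Coprimality therefore gives a $\tau$-linear element $\xi\in\mathcal B\{\tau\}$ with
$$
\bar X[x]=B\xi,\qquad \bar X[y]=-A\xi .
$$
Setting $\bar Xv_t=\xi_t$ extends $\bar X$ to $\Bbbk\{v,u,\tau\}$. The extension sends every generator into $\mathcal B\{\tau\}$, so it is still locally nilpotent.

*The reduction.* Lemmas 8 and 9 now show that $k$ is an integer and $w=h'(v+Q(u))$, with $Q$ a form of degree $k$. The substitution
$$
C(x,y)=\bigl(x-BQ(u),\ y+AQ(u)\bigr)
$$
preserves the filtration and acts on $\mathcal B$ by $v\mapsto v-Q(u)$. Hence $f\circ C$ has leading form $h'(v)$. All its bidegrees satisfy $ki+j\le N$, and $(0,N)$ no longer occurs. Its order is therefore less than $N$. ∎

#### 3.2.2 Stacking Layers

**Lemma 11.** *The following hold over any field.*

*(a) Every composition of affine maps and coupling layers can be written in the form (2). The resulting directions are obtained from the original ones by invertible linear substitutions.*

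*(b) Let $\Psi=C_{u_l,P_l}\circ\cdots\circ C_{u_1,P_1}$ be as in (2), with $l\ge1$ and $u_i=A_ix+B_iy$. Then $\Psi$ has order $\prod_i\deg P_i$, and its highest-order term is*
$$
(B_l,-A_l)\,\bar P_l\bigl(\overline{u_l\circ\Psi}\bigr).
$$

*(c) The form (2) is unique.*

*Proof.* (a) Regard $u$ as the row $(A,B)$ and write $u^\perp=(B,-A)^T$. For $G\in GL_2(R)$ we have $G^{-1}u^\perp=(\det G)^{-1}(uG)^\perp$. So conjugating a layer by an affine map with matrix $G$ gives a layer with direction $uG$. Every layer is affine or is a pure layer followed by an affine map. Working from right to left, we can thus move all affine maps to the left. Finally, merge adjacent layers with equal directions and delete identities.

(b) The case $l=1$ is clear. Suppose the first $l-1$ layers have highest-order term $u_{l-1}^\perp F$, with $F\neq0$ of degree $N$. Applying $u_l$ to this term gives $(A_lB_{l-1}-B_lA_{l-1})F$, which is nonzero because the directions differ. By Property 2, the last layer adds a term of order $N\deg P_l>N$. That term has the stated form because the last layer does not change $u_l$.

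(c) Pure layers agree with the identity up to order one, so $\mathcal A$ is determined by the kernels of $\Phi$ of orders zero and one. If two different cascades gave the same map, composing one with the inverse of the other and merging layers would give a nonempty cascade equal to the identity. This contradicts (b). ∎

*Proof of Theorem 4.* Let $\Phi=(f,g)$. By Property 4 and repeated use of Lemma 10, we may compose with coupling layers until $f=h(u)$ for a direction $u=Ax+By$.

Let $(F,G)$ be the inverse, so that $h(AF+BG)=x$. Property 2 gives $\deg h=1$, say $h(u)=Lu+c$. Comparing the terms linear in $x$ gives
$$
L(AF_1+BG_1)=1\qquad\text{for some }F_1,G_1\in R.
$$
Hence $L$ is a unit and $(A,B)$ is a row of a matrix in $GL_2(R)$. After an affine substitution we have $f=x$.

The inverse now has the form $(x,G)$, with $g(x,G)=y$. By Property 2, degrees in $y$ multiply. So
$$
g=P(x)+\sum_t c_t\,y_t,\qquad G=P'(x)+\sum_s c'_s\,y_s,
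$$
with coefficients $c_t,c'_s\in\Bbbk\{x\}$ satisfying $\sum_{t,s} c_t\,(S^tc'_s)\,y_{t+s}=y_0$. The terms at the largest and smallest sites cannot cancel. So each sum has a single term, whose coefficient is a nonzero constant. Thus $(f,g)=(x,\,cS^ty+P(x))$, which is an affine map followed by a lifting step.

Lemma 11 now gives the form (2), its uniqueness, and the order of $\Phi$. The inverse uses the same layers in reverse, with each $P_i$ replaced by $-P_i$, so it has the same order. ∎

## 4. Factoring into Lifting Steps

### 4.1 Three Applications

A *diagonal map* multiplies each channel by a unit of $R$, that is, by a gain and a shift.

**Corollary 12.** *For $d=1$, every invertible two-channel Volterra convolution is a composition of lifting steps (1) and one diagonal map.*

*Proof.* The ring $R$ is Euclidean, so every direction is unimodular. Each oblique layer is then a linear conjugate of a lifting step. The Euclidean algorithm writes each matrix in $GL_2(R)$ as a product of linear lifting steps and a diagonal map (Daubechies and Sweldens, 1998). Adding a constant to one channel is a lifting step. Diagonal maps conjugate lifting steps to lifting steps, so they can be collected into one. ∎

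**Corollary 13.** *For any $d$, an invertible $\Phi$ is a composition of affine maps and lifting steps if and only if every direction in (2) is unimodular. For $d\ge2$, the affine maps together with the layers of finitely many directions never generate all invertible $\Phi$.*

*Proof.* An invertible linear substitution does not change the ideal $AR+BR$ of a direction. By Lemma 11(a) and (c), only the ideals of the directions used as generators can appear in (2). Conversely, a layer with a unimodular direction is a linear conjugate of a lifting step. For $d\ge2$, the directions $(S_1-c)x+(S_2-1)y$ with $c\in\Bbbk^\times$ have infinitely many different ideals. ∎

For instance, regard $(x,y)$ as a vector field on the plane, and let $u=(S_1-1)x+(S_2-1)y$ be its discrete divergence. The map
$$
(x,y)\mapsto\bigl(x+(S_2-1)(u^2),\ y-(S_1-1)(u^2)\bigr)
$$
adds a divergence-free field, so it is invertible. By Corollary 13, no cascade of lifting steps and invertible linear filter banks computes it, whatever its depth.

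With three channels, a lifting step adds to one channel a polynomial in the other two.

**Corollary 14.** *For any $d$ and any invertible two-channel $\Phi$, the map $(x,y,z)\mapsto(\Phi(x,y),z)$ is a composition of lifting steps and one diagonal map.*

*Proof.* Suslin (1977) proved that $SL_3(R)$ is generated by elementary matrices when $R$ is a Laurent polynomial ring over a field. This handles $\mathcal A$. For a layer $C_{u,P}$ we use the commutator device of Smith (1989) and perform, in order,
$$
z\mapsto z+P(u),\qquad (x,y)\mapsto(x+Bz,\,y-Az),
$$
$$
z\mapsto z-P(u),\qquad (x,y)\mapsto(x-Bz,\,y+Az).
$$
None of these steps changes $u$. Their net effect is to apply $C_{u,P}$ and restore $z$. ∎

### 4.2 Two Examples

The following examples show that both main hypotheses are needed, already for $d=1$.

*Positive characteristic.* In characteristic $\ell$, put $\Delta=S-1$ and $p=\Delta x+y^\ell$. The map
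$$
\Phi=\bigl(x-p^{2\ell},\ y+\Delta(p^2)\bigr)
$$
fixes $p$, so it is invertible. Its affine part is the identity, and its highest-order term is $(-y^{2\ell^2},0)$. If it had the form (2), Lemma 11(b) would force $u_l=y$. It would then express $y^{2\ell^2}$ as a form in the shifts of $\Delta(y^{2\ell})$. This fails on nonzero constant signals.

*Three channels.* Apply the Nagata automorphism of $\Bbbk^3$ at every site. On constant signals, lifting steps and affine maps act as elementary and affine automorphisms of $\Bbbk^3$. Shestakov and Umirbaev (2004) proved that in characteristic zero the Nagata automorphism is not a composition of these. So Corollary 12 fails for three channels.

## 5. Discussion

The invertible polynomial networks with two channels are described completely by their Volterra kernels of orders zero and one, together with a unique cascade of oblique coupling layers. This cascade does not depend on the architecture that originally computed the map. A network of order $N$ has at most $\log_2N$ layers in it.

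The results concern exact inverses with finite receptive fields. They do not cover approximate inverses, recursive filters, or nonpolynomial activations. It remains to bound the receptive fields of the layers in terms of that of the network, and to compute the factorization stably from noisy kernels.

## Appendix A. Proof for Combination Properties

*Property 1.* Shifts act freely on nonconstant monomials. For the second claim, $\tau_0$ times a $\Bbbk$-basis of $\mathcal B$ is an $R$-basis.

*Property 2.* List finitely many shifts of $P$ in increasing order of the site. Each contains a sample of $y$ that is absent from all earlier ones, so they are algebraically independent over $\Bbbk\{x\}$. Applying this to $\bar P$ gives $\bar h(\bar P)\ne0$. This argument, like the one for Property 1, works in any characteristic.

*Property 3.* Take the largest $t$ with $c_t\ne0$ and the largest $s$ such that $\tau_s$ occurs in $\xi$. The coefficient of $\tau_{s+t}$ in the sum is a product of two nonzero polynomials.

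For the remaining properties we use two standard facts about a locally nilpotent derivation of a domain of characteristic zero (Freudenburg, 2017, Chapter 1).

- If it kills a nonzero product, it kills each factor.
- If it is a finite sum of homogeneous derivations, for a grading by an ordered abelian group, then its top component is locally nilpotent. That component kills the top component of every element of the kernel.

*Property 4.* If $(f,g)$ is invertible, the $f_t$ and $g_t$ freely generate $\Bbbk\{x,y\}$. Put $Xf_t=0$ and $Xg_t=\tau_t$. This is a gauge of $f$. Gauges can be conjugated by invertible substitutions and extended to larger fields. For the highest-order term, take the top component of $X$ for the grading by degree in $x$ and $y$.

*Property 5.* In a gauge, set $\tau_0=1$ and all other $\tau_t=0$. The resulting derivation moves finitely many variables. It is nonzero because the gauge is nonzero and commutes with shifts. The other two claims follow from the facts above, applied to every $w_t$. ∎

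## Appendix B. Common Zeros of Shifted Polynomials

The next lemma is a finite-window relative of the existence theorem for difference equations (R. M. Cohn, 1965).

**Lemma 15.** *Let $K$ be a field of characteristic zero. Let $\Lambda,T\subset\mathbb Z^d$ be finite with $\Lambda\neq\emptyset$, and let $r$ be the largest element of $\Lambda$. For each $t\in T$, let $\pi_t$ be an irreducible polynomial over $K$ that involves exactly the variables $U_s$, $s\in t+\Lambda$, and is not a multiple of a variable. Then the $\pi_t$ have a common zero $\zeta$ over the algebraic closure of $K(U_s:s\notin T+r)$ such that*

- *$\zeta_s=U_s$ for $s\notin T+r$;*
- *every $\zeta_s$ is nonzero;*
- *$(\partial\pi_t/\partial U_s)(\zeta)\ne0$ for all $t\in T$ and $s\in t+\Lambda$.*

*Proof.* Add the equations in increasing order of $t$. Suppose $\zeta$ has been constructed for a set $T'$, and let $t$ be larger than every element of $T'$.

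We claim that the $\zeta_s$ with $s\in t+\Lambda$ are algebraically independent over $K$. The relations $d\pi_{t'}=0$, $t'\in T'$, express the differentials $d\zeta_{t'+r}$ triangularly in terms of the remaining ones, which are independent. So these relations span all linear relations among the $d\zeta_s$. An algebraic dependence would therefore give a nontrivial combination $\sum c_{t'}\,d\pi_{t'}(\zeta)$ supported in $t+\Lambda$. Take the least $t'$ with $c_{t'}\ne0$. The combination has a nonzero coefficient at $t'+\min\Lambda$, which is smaller than every element of $t+\Lambda$. This contradiction proves the claim.

The variable $U_{t+r}$ occurs in no earlier equation. Substitute $\zeta_s$ for the other variables of $\pi_t$. By the claim and Gauss's lemma, the result is irreducible over the field generated by those values, and it has a nonzero root. Take this root as the new $\zeta_{t+r}$.

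Then $(\zeta_s)_{s\in t+\Lambda}$ is a generic zero of $\pi_t$. Each partial derivative of $\pi_t$ is nonzero and not divisible by $\pi_t$, so it does not vanish there. ∎

## Appendix C. Proof for Lemma 6

We take the lowest-order part of the local gauge along a torus on which the relevant $w_t$ vanish. Preservation of volume then gives a numerical identity.

**Monomial coordinates.** The ring $\Gamma$ has unique factorization. Write $n/m=n'/m'$ in lowest terms and put $U=x^{n'}y^{-m'}$. The equation $am+bn=nm$ implies $a=n'e$ and $b=m-m'e$ for some $e\in\Gamma$. Hence
$$
w=y^m\cdot(\text{a Laurent monomial in the }U_s)\cdot\pi(U), \tag{7}
$$
where $\pi$ is a nonconstant polynomial in the $U_s$ that is divisible by none of them. It is irreducible, since a factorization of $\pi$ would give one of $w$ in the Laurent polynomial ring. Let $\Lambda$ index the variables of $\pi$, and let $r$ be the largest element of $\Lambda$.

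Let $D$ be the local gauge. Choose a finite set $T$ such that

- $T$ contains every $t$ for which $w_t$ involves a moved variable;
- $T+r$ contains every $s$ for which $U_s$ involves a moved variable.

Let $W$ be a finite set of variables containing the moved variables, those occurring in their images under $D$, and those occurring in $w_t$ for $t\in T$ and in $U_s$ for $s\in T+\Lambda$. Then $D$ restricts to a nonzero locally nilpotent derivation of $\Bbbk[W]$.

Since $n'$ and $m'$ are coprime, the exponent vectors of the $U_s$ form a basis of a saturated sublattice of $\mathbb Z^W$. So there are Laurent monomials $\lambda_1,\dots,\lambda_N$ with
$$
\Bbbk[W^{\pm1}]=\Bbbk[\lambda_1^{\pm1},\dots,\lambda_N^{\pm1},\ U_s^{\pm1}:s\in T+\Lambda].
$$
Write $\operatorname{ex}(\cdot)\in\mathbb Z^N$ for the $\lambda$-exponent of a Laurent monomial. Call $U_s$ *free* if $s\notin T+r$. The derivation $D$ kills the free $U_s$ and all $w_t$.

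**Expansion along the zero set.** Let $\zeta$ be the common zero of the $\pi_t$, $t\in T$, given by Lemma 15, with coordinates in a field $\mathbb L$. By (7), the matrix $(\partial w_t/\partial U_{t'+r})_{t,t'\in T}$ is triangular at $U=\zeta$, and its diagonal entries are units of $\mathbb L[\lambda^{\pm1}]$.

The formal implicit function theorem lets us use the $w_t$ as coordinates in place of the $U_{t+r}$. This gives an embedding
$$
\Bbbk[W^{\pm1}]\hookrightarrow\mathbb L[\lambda^{\pm1}][[w_t:t\in T]],
$$
in which the free $U_s$ are scalars. Each $z\in W$ has as its constant term a nonzero multiple of $\lambda^{\operatorname{ex}(z)}$. In these coordinates,
$$
D=\sum_i(D\lambda_i)\frac{\partial}{\partial\lambda_i}=\sum_{\gamma\in\mathbb N^T}w^\gamma Y_\gamma ,
$$
where each $Y_\gamma$ is an $\mathbb L$-derivation of $\mathbb L[\lambda^{\pm1}]$.

The Jacobian determinant of $\exp(\sigma D)$ on $\Bbbk[W]$ is a unit of $\Bbbk[\sigma][W]$ equal to one at $\sigma=0$, so it is identically one. Hence $D$ preserves $\bigwedge_{z\in W}dz$. In the new coordinates this form is
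$$
J\cdot\bigwedge_i\frac{d\lambda_i}{\lambda_i}\wedge\bigwedge_{\text{free}}dU_s\wedge\bigwedge_{t\in T}dw_t .
$$
By (7) and the triangular matrix above, the constant term of $J$ is a nonzero multiple of $\lambda^\kappa$, where
$$
\kappa=\sum_{z\in W}\operatorname{ex}(z)-\sum_{t\in T}\operatorname{ex}\bigl(y^{mS^t}\bigr). \tag{8}
$$

Let $Y=Y_\gamma$ be the first nonzero coefficient of $D$ in a graded monomial order. Since $D$ kills the $w_t$ and the free $U_s$, comparing lowest terms gives three facts:

- some power of $Y$ kills $\lambda^{\operatorname{ex}(z)}$, for each $z\in W$;
- $Y$ itself kills $\lambda^{\operatorname{ex}(z)}$ if $z$ is not moved;
- $Y$ preserves the form $\lambda^\kappa\bigwedge_i d\lambda_i/\lambda_i$.

All three remain true when $Y$ is replaced by its top homogeneous component for a group order on $\mathbb Z^N$. We may therefore assume that
$$
Y\lambda^e=\rho(e)\,\lambda^{e+\delta}
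$$
for some $\delta\in\mathbb Z^N$ and a nonzero additive map $\rho:\mathbb Z^N\to\mathbb L$. Derivations of this shape are familiar from toric geometry (Demazure, 1970).

**Counting.** We have
$$
Y^j\lambda^e=\prod_{i=0}^{j-1}\bigl(\rho(e)+i\rho(\delta)\bigr)\,\lambda^{e+j\delta}.
$$
The vectors $\operatorname{ex}(z)$ generate $\mathbb Z^N$, so $\rho$ is nonzero on at least one of them. The first fact then forces $\rho(\delta)\ne0$, and we scale $Y$ so that $\rho(\delta)=-1$. Each $\rho(\operatorname{ex}(z))$ is now a nonnegative integer, and it is zero when $z$ is not moved. The third fact says that $\rho(\kappa+\delta)=0$, so $\rho(\kappa)=1$.

Let $\alpha$ and $\beta$ be the sums of $\rho(\operatorname{ex}(z))$ over the $x$-variables and the $y$-variables of $W$, respectively. The quotient $x^{nS^t}/y^{mS^t}$ is a monomial in the $U_s$, so its $\lambda$-exponent is zero. By the choice of $T$,
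$$
|n|\,\alpha=\sum_{t\in T}\rho\bigl(\operatorname{ex}(x^{nS^t})\bigr)=\sum_{t\in T}\rho\bigl(\operatorname{ex}(y^{mS^t})\bigr)=|m|\,\beta .
$$
Applying $\rho$ to (8) gives
$$
\alpha+\beta-|m|\beta=1 .
$$
If $|n|\ge2$ and $|m|\ge2$, then $\alpha+\beta\le\tfrac12(|n|\alpha+|m|\beta)=|m|\beta$, a contradiction. ∎

## Appendix D. From Injectivity to Invertibility

Results of the following kind are known for general algebraic cellular automata (Ceccherini-Silberstein et al., 2019). We include the short proof for our setting.

**Proposition 16.** *A two-channel Volterra convolution over $\mathbb C$ that is one-to-one on all complex signals is invertible.*

*Proof.* Take two inputs, and mark the second with primes. The Nullstellensatz holds over $\mathbb C$ in countably many variables (Lang, 1952). By injectivity, powers of $x_0-x'_0$ and $y_0-y_0'$ therefore lie in the ideal generated by finitely many $f_t-f'_t$ and $g_t-g'_t$. So the input at the origin is determined by the output on a finite window.

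On signals with period $N$ in each coordinate, $\Phi$ is an injective polynomial self-map of $\mathbb C^{2N^d}$. Such a map has a polynomial inverse (van den Essen, 2000). Choose $N$ so large that the origin, the window and its receptive field embed in one period. The two components of the inverse at the origin then depend only on the window, and they define a Volterra convolution $\Psi$.

Every input pattern on the origin and the receptive field extends periodically, so $\Psi\circ\Phi$ is the identity. Since $\Phi$ is bijective on the signals of each period, $\Phi\circ\Psi$ is the identity on all periodic signals, and hence identically. ∎
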